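# The Limits of Rounding via Trees: Hardness of Approximation for Communication and Low-Stretch Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The known approximation algorithms for the minimum communication cost spanning tree problem on arbitrary graphs compare their tree with the weighted sum of shortest path distances. They therefore lose the worst-case average stretch of a spanning tree, which is logarithmic. To our knowledge, only a constant factor was known to be hard.

We show that the logarithmic loss is unavoidable. The problem is NP-hard to approximate within $\frac1{17}\log_2 n$, even on planar graphs of treewidth three with unit lengths and 0-1 requirements. This matches, up to a constant factor, the $O(\log n)$ ratio that follows from a recent spanning tree embedding of Hajiaghayi. The reduction is deterministic and does not use the PCP theorem.

We also consider the special case of finding a spanning tree of minimum average stretch in an unweighted graph. For every fixed $\epsilon>0$, we show that it has no polynomial time $\log^{1/2-\epsilon} n$ approximation unless NP has randomized quasi-polynomial time algorithms. The same holds for the minimum fundamental cycle basis problem. The hardness previously known for these two problems was also a constant.

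## 1 Introduction

In the *minimum communication cost spanning tree* problem, introduced by Hu [14], we are given a connected $n$-vertex graph $G$ with edge lengths and a requirement $w(u,v)\ge 0$ for each pair of vertices. We seek a spanning tree $T$ of $G$ minimizing
$$\sum_{\{u,v\}} w(u,v)\, d_T(u,v).$$
No tree costs less than $\Lambda=\sum w(u,v)\,d_G(u,v)$.

Charikar, Chekuri, Goel and Guha [6] used this bound in their derandomization of Bartal's tree embeddings [4]. When $G$ is a complete graph whose lengths form a metric, they construct a tree of cost $O(\log n\log\log n)\Lambda$, as did Peleg and Reshef [17]. They left arbitrary graphs open, and doubted that this case could be reduced to the metric one. They also noted that no hardness of approximation was known.

The upper bounds have since been improved, always by comparison with $\Lambda$. Fakcharoenphol, Rao and Talwar [10] obtained $O(\log n)$ for metrics. For arbitrary graphs, the low-stretch spanning trees of Alon, Karp, Peleg and West [2] were improved by Elkin, Emek, Spielman and Teng [9] and then by Abraham and Neiman [1], giving $O(\log n\log\log n)$. A recent preprint of Hajiaghayi [13] gives spanning tree embeddings with logarithmic stretch, and hence the ratio $O(\log n)$.

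Some graphs have no spanning tree of cost $o(\log n)\Lambda$ [2], so this line of work can go no further. That fact does not limit approximation, since on those graphs the optimum is large too. The remaining question is whether an algorithm can find a cheap tree *when one exists*. We show that it cannot. Logarithms are to base two.

**Theorem 1.1** *It is NP-hard to approximate the minimum communication cost spanning tree within a factor of $\frac1{17}\log n$. This holds even if $G$ is planar and has treewidth at most three, every edge has length one, and every requirement is $0$ or $1$.*

Together with [13], this shows that the best polynomial time ratio is $\Theta(\log n)$ unless P = NP.

### The General Reduction

Our reductions turn a lower bound on stretch into a lower bound on approximation. Both follow the same four steps.

1. Start with a graph whose cycles are expensive for a spanning tree to cut.
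2. Route its connections through many small copies of an instance of a hard problem.
3. Show that a solution of the instance splits every copy into pieces. The cycles then disappear, and a forest serves the requirements along short paths.
4. Show that a cheap spanning tree must split some copy in this way, and read a solution from that copy.

### Applications

The first application is Theorem 1.1. The problem is NP-hard even with equal requirements [15], a case that has an approximation scheme [19]. For general requirements, the strongest earlier lower bound we know of is MAX SNP-hardness [18]. Our instances also show that replacing $G$ by its metric closure can lower the optimum by a factor of $\Omega(\log n)$, which supports the doubt raised in [6].

The second application is the *minimum average stretch spanning tree* problem. Here $G$ is unweighted and the requirement pairs are exactly its edges, so the objective is $\sum_{uv\in E(G)}d_T(u,v)$. This is the optimization problem behind low-stretch spanning trees. The closely related *minimum fundamental cycle basis* problem [8] has the objective $\sum_{uv\in E(G)\setminus T}(1+d_T(u,v))$. Galbiati, Rizzi and Amaldi [11] proved it APX-hard, and we know of no superconstant bound for either problem.

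Theorem 1.1 does not cover these problems, because a tree can serve a requirement by taking the edge itself. A different gadget gives the following.

**Theorem 1.2** *Fix $\epsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\, n})$, neither the minimum average stretch spanning tree problem nor the minimum fundamental cycle basis problem has a polynomial time $\log^{1/2-\epsilon}n$ approximation on simple unweighted graphs.*

Several ingredients come from earlier work.

- The Boolean relation in Section 2, and the use of terminal pairs to keep the occurrences of a variable consistent, come from the NP-hardness proof for Steiner forest on treewidth three by Bateni, Hajiaghayi and Marx [5].
- The stretch bound for diamond graphs is due to Gupta, Newman, Rabinovich and Sinclair [12].
- Large girth was used to force stretch in [2], and to exclude unintended routes in hardness proofs by Andrews and Zhang [3].
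- Theorem 1.2 relies on the hardness of node-disjoint paths, due to Chuzhoy, Kim and Nimavat [7]. The proof of Theorem 1.1 is self-contained.

Section 2 builds the gadget for Theorem 1.1 and the graph in which it is placed. Sections 3 and 4 prove Theorems 1.1 and 1.2 respectively.

## 2 Construction of switches

**Definition 1** *A* switch *is a connected unweighted graph $S$ with two poles $p,q$ and a set of requirement pairs. An* opening *of $S$ is a spanning forest with exactly two trees, one containing each pole, in which every requirement pair lies within one tree.*

**Theorem 2.1** *Given a 3-CNF formula $\varphi$, we can construct in polynomial time a switch $S$ with the following properties.*

1. *If $\varphi$ is satisfiable, $S$ has an opening in which every requirement pair is at distance at most four.*
2. *If $\varphi$ is unsatisfiable, $S$ has no opening.*
3. *The graph $S+pq$ is planar and has treewidth at most three.*

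**Proof:** Write $(a,b;c)$ for the Boolean constraint "$c=a$ or $c=b$". Its arguments may be variables or the constants $0,1$. We first express $\varphi$ by such constraints.

For each variable $x$, introduce a variable $\bar x$ and the constraints $(x,\bar x;0)$ and $(x,\bar x;1)$. These say that $x\neq\bar x$. For each clause $l_1\vee l_2\vee l_3$, introduce a variable $z$ and the constraints $(l_1,l_2;z)$ and $(z,l_3;1)$. Some value of $z$ satisfies both exactly when the clause is true. So the system is satisfiable if and only if $\varphi$ is.

Give $p$ the label $0$ and $q$ the label $1$. For each constraint, create three new vertices $a,b,c$, labeled by its three arguments, and the edges
$$pa,\quad pb,\quad qa,\quad qb,\quad ac,\quad bc.$$
Every two vertices with the same label form a requirement pair.

Suppose we have a satisfying assignment. In each constraint, attach $a$ and $b$ to the poles that represent their values. Attach $c$ to one of $a,b$ that has the same value as $c$. This gives two trees of depth at most two, and vertices with equal labels lie in the same tree. This proves (1).

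Conversely, take an opening. Give the value $0$ to the tree of $p$ and the value $1$ to the tree of $q$. Vertices with equal labels get equal values, so this defines an assignment that respects the constants. Each vertex $c$ has a neighbor in its own tree, and its only neighbors are $a$ and $b$. Hence every constraint holds, which proves (2).

For (3), draw $p$ on the left and $q$ on the right. Stack the four-cycles $p\,a\,q\,b$ one above another, each with its vertex $c$ inside, and draw $pq$ above them all. For a tree decomposition, attach each bag $\{p,q,a,b\}$ to a central bag $\{p,q\}$, and attach $\{a,b,c\}$ to $\{p,q,a,b\}$. $\square$

**Lower Bounds:** For a connected unweighted graph $\Gamma$, let $\mathsf{str}(\Gamma)$ be the minimum, over its spanning trees $T$, of the average of $d_T(u,v)$ over the edges $uv$ of $\Gamma$.

The diamond graph $D_0$ is a single edge. The graph $D_j$ is obtained from $D_{j-1}$ by replacing every edge with two paths of length two. It has $4^j$ edges, is planar, and has treewidth at most two. We include a short proof of the following known bound.

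**Theorem 2.2 (after [12])** $\mathsf{str}(D_j)\ge j/8$.

**Proof:** Each edge of $D_{j-i}$ becomes a copy of $D_i$ inside $D_j$. Call the ends of that edge the poles of the copy. The copy meets the rest of the graph only at its poles. By induction, it contains $2^i$ edge-disjoint paths between its poles, and the poles are at distance $2^i$ in $D_j$.

Fix a spanning tree $T$ and $1\le i\le j$. Each of the $4^{j-i}$ copies of $D_i$ is a ring of four copies of $D_{i-1}$. Since $T$ is acyclic, one of the four, say $H$, has poles that are not connected in $T\cap H$.

Then $T\cap H$ has two components, one for each pole, and at least $2^{i-1}$ edges of $H$ run between them. The tree path of each such edge passes through both poles. Thus at least $4^{j-i}2^{i-1}$ edges $uv$ of $D_j$ have $d_T(u,v)\ge2^{i-1}$.

The powers of two not exceeding a number $x$ sum to at most $2x$. Therefore
$$\sum_{uv\in E(D_j)}d_T(u,v)\ \ge\ \frac12\sum_{i=1}^j 2^{i-1}\cdot4^{j-i}2^{i-1}\ =\ \frac j8\,4^j. \qquad\square$$

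## 3 The minimum communication cost spanning tree problem

Let $\Gamma$ be any connected unweighted graph with $m$ edges, oriented arbitrarily. Let $S$ be the switch for a formula $\varphi$, let $s$ be its number of vertices, and put $L=s^3$.

We form $G$ by replacing every edge $e=(u,v)$ of $\Gamma$ with a gadget $G_e$. The gadget consists of a copy $S_e$ of $S$ whose pole $q_e$ is $v$, together with a path of $L$ edges from $u$ to the other pole $p_e$. The requirement pairs of $G_e$ are $\{u,p_e\}$ and the pairs of $S_e$. These pairs get requirement one and all other pairs get zero. All edges have length one, and $G$ has $n\le m(L+s)$ vertices.

**Theorem 3.1** *If $\varphi$ is satisfiable, $G$ has a spanning tree of cost at most $(1+4/s)\,mL$. If $\varphi$ is unsatisfiable, every spanning tree of $G$ costs at least $\mathsf{str}(\Gamma)\cdot mL$.*

**Proof:** Suppose $\varphi$ is satisfiable. In every gadget, take the long path and the opening from Theorem 2.1(1). No gadget connects its two ends, so the union is a forest. Extend it to a spanning tree. The pairs of each gadget cost at most $L+4s^2=(1+4/s)L$ in total.

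Now suppose $\varphi$ is unsatisfiable, and let $T$ be a spanning tree of $G$. Call $e=(u,v)$ *closed* if $T\cap G_e$ connects $u$ and $v$. A path of $T$ between two vertices of $\Gamma$ crosses a sequence of closed gadgets from end to end, using at least $L$ edges in each. Since $T$ is connected and acyclic, the closed edges form a spanning tree $T_\Gamma$ of $\Gamma$, and
$$d_T(u,v)\ge L\cdot d_{T_\Gamma}(u,v)\qquad\text{for all }u,v\in V(\Gamma). \tag{1}$$

We claim that for every edge $e=(u,v)$, some requirement pair of $G_e$ is at distance at least $L\cdot d_{T_\Gamma}(u,v)$ in $T$.

If $e$ is closed, then $T$ contains its long path and $d_{T_\Gamma}(u,v)=1$. The pair $\{u,p_e\}$ proves the claim.

If $e$ is not closed, then $T\cap G_e$ has exactly two components, one containing $u$ and one containing $v$. Suppose that no requirement pair of $G_e$ is split between them. Then $p_e$ lies with $u$, apart from $q_e=v$. Every vertex of $S_e$ is joined to a pole within $T\cap S_e$, because the poles separate $S_e$ from the rest of $G$. So $T\cap S_e$ is an opening, contrary to Theorem 2.1(2).

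Hence some pair is split. Its tree path passes through both $u$ and $v$, and (1) proves the claim.

Different gadgets have different requirement pairs. Summing over the edges of $\Gamma$, the cost of $T$ is at least
$$L\sum_{uv\in E(\Gamma)}d_{T_\Gamma}(u,v)\ \ge\ \mathsf{str}(\Gamma)\cdot mL. \qquad\square$$

**Proof of Theorem 1.1:** We may assume that $s$ is large, by padding $\varphi$. Take $\Gamma=D_j$ with $j=30\lceil\log s\rceil$. The construction takes polynomial time, and
$$\log n\ \le\ 2j+3\log s+1\ \le\ 2.1\,j+1.$$
By Theorems 2.2 and 3.1, the ratio between the two cases is at least
$$\frac{j/8}{1+4/s}\ \ge\ \frac{\log n-1}{16.8\,(1+4/s)}\ >\ \frac{\log n}{17}.$$
We obtain $G$ from $D_j$ by subdividing edges and replacing edges with copies of $S$. By Theorem 2.1(3), both operations preserve planarity and the property of having treewidth at most three. $\square$

**Remark 1** *In these instances $d_G(u,p_e)=L$, so $\Lambda\ge mL$. It is therefore NP-hard to find a tree of cost $o(\log n)\Lambda$ even when one of cost $(1+o(1))\Lambda$ exists. If all requirements must be positive, as in [6], replace each zero by $n^{-3}$. This changes every cost by at most one.*

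**Corollary 1** *There are $n$-vertex planar instances whose optimum is $\Omega(\log n)$ times the optimum on their metric closure.*

**Proof:** Fix one unsatisfiable formula, so that $s$ and $L$ are constants, and let $\Gamma=D_j$. Every spanning tree of $G$ costs $\Omega(m\log n)$.

In the metric closure, take for each gadget the edge $up_e$ and a star on each set of equally labeled vertices of $S_e$. No gadget connects its two ends, so these edges form a forest. Every requirement pair is at constant distance in this forest. Any spanning tree extending it costs $O(m)$. $\square$

## 4 The minimum average stretch spanning tree problem

When every requirement pair is an edge, a single pair can no longer force a connection through a gadget. We use instead a whole graph $B$ of large girth. Most of its edges have large stretch unless the tree joins many of its vertices to a common hub. We route the connections to the hub through copies of a disjoint paths instance.

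In the *node-disjoint paths* problem (NDP), we are given an undirected graph $F$ on $f$ vertices and pairs $(a_1,b_1),\dots,(a_k,b_k)$, where $k\le f^2$. The goal is to connect as many pairs as possible by vertex-disjoint paths. We use two published results. The first is stated as the oracle reduction that its proof provides.

**Theorem 4.1 (Chuzhoy, Kim and Nimavat [7])** *For every fixed $\epsilon>0$, an NP-hard problem can be decided in randomized quasi-polynomial time, given as a subroutine any $2^{O(\log^{1-\epsilon}f)}$ approximation algorithm for NDP.*

**Theorem 4.2 (Lazebnik and Ustimenko [16])** *For every prime power $Q$ and every odd $j\ge3$, there is an explicit $Q$-regular bipartite graph $\mathcal D(j,Q)$ with $2Q^j$ vertices and girth at least $j+5$. It can be constructed in time polynomial in its size.*

In this section, the *cost* of a spanning tree means either its total stretch or the length of its fundamental cycle basis. Every statement holds for both.

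### 4.1 Obtaining a graph from a disjoint paths instance

Fix an NDP instance with $f$ large and optimum $\nu\ge1$, and an integer $R$ with $2\le R\le\log f$. For now, assume that $\nu$ is known.

**Targets:** Let $B=\mathcal D(j,4)$, where $j$ is the least odd integer with $j\ge\log f+5$. Let $h$ be its number of vertices. Then $B$ has $2h$ edges and girth greater than $R+1$, and $2048f^2\le h=O(f^2)$. Put
$$g=\left\lceil \frac h\nu\ln(4h)\right\rceil\le\frac{2h}{\nu}\ln(4h).$$
A *slot* is a pair $(\tau,i)$ with $1\le\tau\le k$ and $1\le i\le g$. Each slot independently chooses a uniformly random vertex of $B$ as its *target*. This is the only randomness in the construction.

**Cells:** Let $Q$ be the least power of two with $Q\ge kg$, and let $j'$ be the least odd integer with $j'\ge R$. Let $U$ and $U'$ be the two sides of $\mathcal D(j',Q)$. Partition its edges into $Q$ perfect matchings, and assign a different matching to each slot.

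We build a graph $G_0$ from disjoint *cells* of two kinds.

- For each $u\in U$ there is a *cluster*. It consists of a copy $B_u$ of $B$ and a *hub* $o_u$. The hub is not adjacent to $B_u$.
- For each $v\in U'$ and $1\le i\le g$ there is a copy $F_{v,i}$ of $F$.

**Links:** For each $u\in U$ and each slot $(\tau,i)$, let $v$ be the partner of $u$ in the slot's matching. Add a *link of type $\tau$*, consisting of two edges:

- the *hub edge*, from $o_u$ to the vertex $a_\tau$ of $F_{v,i}$;
- the *target edge*, from the slot's target in $B_u$ to the vertex $b_\tau$ of $F_{v,i}$.

Each copy of $F$ receives exactly one link of each type. Let $I$ be the graph whose vertices are the cells and whose edges are the links. It is obtained from a subgraph of $\mathcal D(j',Q)$ by splitting the vertices of $U'$. So it is simple and has girth greater than $R$.

**Lengths:** The edges of the graphs $B_u$ are called *cluster edges*. There are $\mu=2h|U|$ of them. Cluster edges and the edges of links are *long* and have length $f$. Edges in the copies of $F$ have length one. If $G_0$ is disconnected, join its components by cut edges of length one, which we call *connectors*.

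Let $m_0$ be the total length of $G_0$, and put $W=m_0^2$. To obtain the simple unweighted graph $G$, replace each edge of a link by a path of $f$ edges, and replace each cluster edge by $W$ internally disjoint paths of $f$ edges.

We have $Q=f^{O(1)}$ and $|U|\le Q^{R+1}$. Hence $G$ has $n=f^{O(R)}$ vertices and can be built in time $f^{O(R)}$.

Regard each edge of length one as its own replacement path. A spanning tree $T$ of $G$ omits at most one edge from each replacement path. The paths that it contains in full define a spanning tree $T_0$ of $G_0$, with the same distances between vertices of $G_0$. Every spanning tree of $G_0$ arises in this way. Define
$$\Phi(T_0)=\sum_{\text{cluster edges }xy}d_{T_0}(x,y).$$

**Lemma 4.1** $(W-1)\,\Phi(T_0)\le\mathrm{cost}(T)\le W\big(\Phi(T_0)+2f\mu+3\big)$.

**Proof:** Consider a replacement path of length $\ell\le f$ for an edge $xy$. If $T$ contains it, it contributes at most $\ell$ to the cost. Otherwise it contributes $2(\ell-1)+d_{T_0}(x,y)$ to the total stretch, and $\ell+d_{T_0}(x,y)$ to the length of the cycle basis.

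At most one of the $W$ paths of a cluster edge lies in $T$, which gives the lower bound. For the upper bound, every path contributes at most $2f+d_{T_0}(x,y)$. There are at most $m_0$ edges of $G_0$ other than cluster edges, and together they contribute at most $m_0(2f+m_0)\le3W$. $\square$

**Lemma 4.2** *With probability at least $3/4$, the graph $G$ has a spanning tree of cost at most $9Wf\mu$.*

**Proof:** Fix an optimal NDP solution, and call a slot $(\tau,i)$ *working* if that solution connects pair $\tau$. There are $\nu g$ working slots. The probability that some vertex of $B$ is the target of none of them is at most $h(1-1/h)^{\nu g}\le1/4$.

Suppose that every vertex of $B$ is the target of a working slot. For each $u\in U$ and $x\in B_u$, choose one such slot for $x$. Join $o_u$ to $x$ using the two edges of the corresponding link and the optimal solution's path for its pair. This route has length at most $3f$.

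Routes through the same copy of $F$ have different types, so they are disjoint inside that copy. The union of all routes is therefore a forest, with one subdivided star around each hub. Extend it to a spanning tree $T_0$. The ends of each cluster edge are at distance at most $6f$, so $\Phi(T_0)\le6f\mu$. Now apply Lemma 4.1. $\square$

### 4.2 Recovering the paths from the tree

Call a simple path in $G_0$ *local* if it contains no connector and at most $R$ long edges.

**Lemma 4.3** *Suppose a local path leaves a cell by one edge of a link and later returns to that cell. Then its first return is by the other edge of the same link.*

**Proof:** The path projects to a walk of at most $R$ steps in $I$. Since $I$ has girth greater than $R$, the links used by this walk form a forest. In a forest, a walk that leaves a vertex along an edge can first return only along that edge. The path is simple, so it returns by the edge of the link that it has not yet used. $\square$

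**Lemma 4.4** *Given a spanning tree $T_0$ of $G_0$ with $\Phi(T_0)\le Rf\mu/4$, we can find in time polynomial in $n$ an NDP solution connecting at least*
$$\frac{\nu}{32\cdot3^R\ln(4h)}$$
*pairs.*

**Proof:** We proceed in three steps.

*Step 1: many vertices are close to their hubs.* At most $\mu/4$ cluster edges have their ends at distance more than $Rf$ in $T_0$. The tree contains at most $(h-1)|U|<\mu/2$ cluster edges. So at least $\mu/4=h|U|/2$ cluster edges lie outside $T_0$ and have tree paths of length at most $Rf$.

Let $xy$ be such an edge, in $B_u$. Its tree path forms a cycle with $xy$, so it contains no connector and is local. It cannot stay in $B_u$, since $B$ has girth greater than $R+1$. It therefore leaves the cluster by a target edge. By Lemma 4.3 it returns by a hub edge, so it passes through $o_u$.

Call a vertex of $B_u$ *close* if its tree path from $o_u$ is local. We have shown that both $x$ and $y$ are close. Since $B$ is 4-regular, there are at least $h|U|/4$ close vertices in all.

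*Step 2: many links are in use.* Let $x\in B_u$ be close, and follow the tree path from $o_u$ to $x$. It begins with the hub edge of some link. By Lemma 4.3, it first returns to the cluster by the target edge of that link. Call a link that arises in this way *active*.

After this return the path stays in $B_u$. Otherwise, by Lemma 4.3, it would visit $o_u$ a second time. Hence $x$ is within $R$ edges of the link's target in $B_u$. A ball of radius $R$ in $B$ has at most $2\cdot3^R$ vertices, so the number of active links is at least
$$\frac{h|U|}{8\cdot3^R}\ \ge\ 256\,|U|. \tag{2}$$
The inequality uses $3^R\le f^2$ and $h\ge2048f^2$.

*Step 3: many active links give disjoint paths.* Delete the hubs from $T_0$, and call the remaining components *pieces*. A piece is *shared* if at least two edges of $T_0$ join it to hubs.

Suppose there are $z$ shared pieces, joined to hubs by $e$ tree edges in total. Contracting these pieces makes those edges a forest on $|U|+z$ vertices. So $2z\le e\le|U|+z$, and hence $e\le2|U|$. By (2), at least $h|U|/(16\cdot3^R)$ active links have hub edges that enter unshared pieces. These pieces are all different.

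Consider one of these links, of type $\tau$, entering the piece $Z$. Its route from Step 2 contains a local path $P$ from $a_\tau$ to $b_\tau$. The only tree edge between $Z$ and a hub is the link's own hub edge, which is not on $P$. So $P$ lies in $Z$ and contains no hub.

If $P$ left its copy of $F$, it would have to return. By Lemma 4.3 it would then use both edges of some link, and so visit a hub. Therefore $P$ lies entirely in its copy of $F$.

We have found $h|U|/(16\cdot3^R)$ such paths, lying in different pieces. There are $g|U|$ copies of $F$, so one copy contains at least
$$\frac{h}{16\cdot3^R\,g}\ \ge\ \frac{\nu}{32\cdot3^R\ln(4h)}$$
of them. They connect different pairs, since the links into one copy have different types.

To find a solution this large, restrict $T_0$ to each copy of $F$ in turn. From every component that contains both ends of some pair, take the tree path for one such pair. Return the largest of the resulting solutions. $\square$

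**Proof of Theorem 1.2:** Suppose that either problem has a polynomial time $\log^{1/2-\epsilon}n$ approximation. Given an NDP instance, put $R=\lfloor\log^{1-\epsilon}f\rfloor$, build $G$, and run the algorithm on it.

Since $\log n=O(R\log f)=O(\log^{2-\epsilon}f)$, the ratio achieved on $G$ is
$$O\big((\log f)^{(2-\epsilon)(1/2-\epsilon)}\big)=O\big(\log^{1-2\epsilon}f\big).$$
This is at most $R/48$ when $f$ is large. Instances of bounded size can be solved exactly.

With probability at least $3/4$, Lemmas 4.1 and 4.2 show that the returned tree satisfies
$$\Phi(T_0)\ \le\ \frac R{48}\cdot\frac{9Wf\mu}{W-1}\ \le\ \frac{Rf\mu}4 .$$
Lemma 4.4 then gives an NDP solution within a factor of $O(3^R\log f)=2^{O(\log^{1-\epsilon}f)}$ of the optimum.

To remove the assumption that $\nu$ is known, try every value from $1$ to $f$. Repeat each trial $f$ times and keep the best solution. The total time is $f^{O(\log f)}$, and the failure probability is at most $4^{-f}$. Isolated vertices can be added to make this probability as small as the reduction in Theorem 4.1 requires, at a quasi-polynomial cost in repetitions; equivalently, one simply repeats the trials more often. Theorem 4.1 now gives $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. $\square$

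## 5 Conclusions

For communication spanning trees in arbitrary graphs, the simple lower bound $\Lambda$ used in [6] is as good as any. Unless P = NP, no relaxation or rounding procedure improves on the worst-case stretch by more than a constant factor, even on planar graphs of treewidth three. We do not know whether the same is true for treewidth two. Our reduction also says nothing about the metric case, since the hard instances have cheap trees in their metric closure.

For minimum average stretch, our bound does not match the logarithmic upper bound. The construction needs an NDP gap of $2^{\Theta(R)}$ and girth greater than $R$, which together force $\log n=\Omega(R^2)$. It therefore cannot pass the exponent $1/2$. It would be interesting to know whether this problem has an approximation ratio close to $\sqrt{\log n}$, or indeed any ratio that is $o(\log n)$.

## References

[1] I. Abraham and O. Neiman. "Using petal-decompositions to build a low stretch spanning tree", *SIAM J. Comput.*, 48(2) (2019).

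[2] N. Alon, R.M. Karp, D. Peleg, and D. West. "A graph-theoretic game and its application to the k-server problem", *SIAM J. Comput.*, 24(1) (1995).

[3] M. Andrews and L. Zhang. "Logarithmic hardness of the undirected edge-disjoint paths problem", *J. ACM*, 53(5) (2006).

[4] Y. Bartal. "Probabilistic approximation of metric spaces and its algorithmic applications", *Proceedings of the 37th IEEE Symposium on Foundations of Computer Science* (1996).

[5] M. Bateni, M. Hajiaghayi, and D. Marx. "Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth", *J. ACM*, 58(5) (2011).

[6] M. Charikar, C. Chekuri, A. Goel, and S. Guha. "Rounding via trees: deterministic approximation algorithms for group Steiner trees and k-median", *Proceedings of the 30th ACM Symposium on Theory of Computing* (1998).

[7] J. Chuzhoy, D.H.K. Kim, and R. Nimavat. "Almost polynomial hardness of node-disjoint paths in grids", *Theory of Computing*, 17(6) (2021).

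[8] N. Deo, G.M. Prabhu, and M.S. Krishnamoorthy. "Algorithms for generating fundamental cycles in a graph", *ACM Trans. Math. Software*, 8(1) (1982).

[9] M. Elkin, Y. Emek, D.A. Spielman, and S.-H. Teng. "Lower-stretch spanning trees", *SIAM J. Comput.*, 38(2) (2008).

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. "A tight bound on approximating arbitrary metrics by tree metrics", *J. Comput. Syst. Sci.*, 69(3) (2004).

[11] G. Galbiati, R. Rizzi, and E. Amaldi. "On the approximability of the minimum strictly fundamental cycle basis problem", *Discrete Appl. Math.*, 159(4) (2011).

[12] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. "Cuts, trees and $\ell_1$-embeddings of graphs", *Combinatorica*, 24(2) (2004).

[13] M. Hajiaghayi. "Logarithmic embeddings into probabilistic spanning trees for distances and capacities", arXiv:2611.05189 (2026).

[14] T.C. Hu. "Optimum communication spanning trees", *SIAM J. Comput.*, 3(3) (1974).

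[15] D.S. Johnson, J.K. Lenstra, and A.H.G. Rinnooy Kan. "The complexity of the network design problem", *Networks*, 8(4) (1978).

[16] F. Lazebnik and V.A. Ustimenko. "Explicit construction of graphs with an arbitrary large girth and of large size", *Discrete Appl. Math.*, 60 (1995).

[17] D. Peleg and E. Reshef. "Deterministic polylog approximation for minimum communication spanning trees", *Proceedings of the 25th International Colloquium on Automata, Languages and Programming* (1998).

[18] E. Reshef. "Approximating minimum communication cost spanning trees and related problems", M.Sc. thesis, Weizmann Institute of Science (1999).

[19] B.Y. Wu, G. Lancia, V. Bafna, K.-M. Chao, R. Ravi, and C.Y. Tang. "A polynomial-time approximation scheme for minimum routing cost spanning trees", *SIAM J. Comput.*, 29(3) (1999).
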